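\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{v}}
\newcommand{\hi}{\overline{v}}

\begin{document}

\title{The Multi-Player NFT Repurchase Game with Correlated Private Values: Equilibrium Existence and Exact Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{NFT Repurchase with Private Values}
\institute{}
\maketitle

\begin{abstract}
In the ABSNFT scheme of Chen, Cheng, Deng, Huang and Rong, the minority holders of a securitized Non-Fungible Token (NFT) bid first, and the majority holder answers all of them with one bid. Those authors found an efficient Stackelberg equilibrium under complete information and left the multi-player game with private values open. We analyze this one-round game for any number of holders, any holdings and any finitely supported prior, independent or correlated. A mixed Bayesian Stackelberg equilibrium always exists. Our main theorem states that \emph{every} equilibrium realizes in expectation at least a fraction $(1-e^{-4})/4\approx0.2454$ of the gains from trade of their complete-information equilibrium, where money withheld by the contract counts as a transfer. This constant is best possible. The matching instances use correlated values, many holders and a particular choice among the majority holder's best responses.
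\keywords{Non-Fungible Token \and Stackelberg Game \and Incomplete Information \and Price of Anarchy}
\end{abstract}

\section{Introduction}
An expensive Non-Fungible Token (NFT) becomes easier to trade when it is split into fungible shares. Splitting calls for a way back, since someone may later want the whole token. In the ABSNFT scheme of Chen, Cheng, Deng, Huang and Rong~\cite{absnft}, a holder of more than half of the shares may start a repurchase. The other holders, called leaders, announce bids. The majority holder, called the follower, then announces one bid. He buys out the leaders who did not bid above it and sells shares to the rest.

The multi-player theorem of Chen et al.~\cite[Theorem 6 and Corollary 1]{absnft} assumes that all values are public. Let $v_0$ be the follower's value. There is a Stackelberg equilibrium in which the follower bids $v_0$, leaders with value at most $v_0$ bid $v_0$, and the other leaders bid $v_0+1$. No coalition of leaders gains by deviating, and each trade moves shares to the party who values them more. Two limitations remain.
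\begin{itemize}
\item Firstly, these bids require the leaders to know $v_0$, whereas valuations of an artwork are usually private. Chen et al.\ handle private values for one leader and pose the case of several leaders as an open problem.
\item Secondly, the theorem describes one equilibrium. It gives no guarantee when the holders settle on another.
\end{itemize}

\subsection{Main Contributions}
We address both limitations and leave the mechanism unchanged. We consider one round of repurchase with arbitrary holdings and an arbitrary finitely supported joint distribution of values. Efficiency is measured by the expected gains from trade $\GFT$, in which all payments, including those kept by the contract, are transfers. The benchmark $\OPT$ is the largest value of $\GFT$ that the mechanism's trades permit. It is attained by the equilibrium of~\cite{absnft} when values are public.
\begin{itemize}
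\item Firstly, a mixed Bayesian Stackelberg equilibrium exists (Theorem~\ref{thm:exist}). If the possible values of the follower span an interval of length $\delta$, it can be chosen so that no coalition of leaders gains more than $2\delta$ per share in expectation. The case $\delta=0$ gives the equilibrium of Chen et al.
\item Secondly, and this is the main result, every equilibrium satisfies
\[
\GFT\ \ge\ \frac{1-e^{-4}}{4}\,\OPT
\]
(Theorem~\ref{thm:main}). No independence, symmetry or regularity is assumed, and the follower may break ties in any way.
\item Thirdly, no larger constant holds in this generality (Theorem~\ref{thm:tight}). So the price of anarchy, the supremum of $\OPT/\GFT$ over instances and equilibria, is exactly $4/(1-e^{-4})\approx4.075$. Our matching instances have correlated values and many leaders, and they rely on the follower's tie-breaking. We do not claim tightness for independent values.
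\end{itemize}

\subsection{Related Works}
Repurchase is a form of partnership dissolution, whose study as a mechanism design problem goes back to Cramton, Gibbons and Klemperer~\cite{cgk}. With one leader, the repurchase game is essentially the Texas shootout, in which one partner names a price and the other chooses to buy or sell. McAfee~\cite{mcafee} showed that its Bayesian equilibrium can be inefficient, and Bauch and Riedel~\cite{br} studied it under ambiguity. For many owners, Blumrosen and Dobzinski~\cite{bd} designed truthful mechanisms that approximate the optimal welfare, and Danino, Koren and Madmon~\cite{dkm} designed a strategyproof mechanism that reduces the number of owners. These mechanisms differ from the one considered here.

In bilateral trade, Dobzinski and Shaulker~\cite{ds} obtained a welfare guarantee for correlated values. Durvasula and Roughgarden~\cite{dr} bounded the gains from trade in the worst equilibrium of proposer mechanisms with interdependent values, under distributional assumptions. Both works have one buyer and one seller with fixed roles.

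Our proof follows the smoothness method~\cite{rst}, which bounds all equilibria by testing them against chosen deviations. One of our deviations has a density inversely proportional to the distance between bid and value. This idea comes from the analysis of first-price auctions~\cite{syr,st}. The use of an equal-revenue distribution in a tight example is also standard. Two features of the repurchase game need new arguments.
\begin{itemize}
\item First, the follower observes a deviation and reacts to it. His reaction can change both the price and the direction of the deviator's trade, so our deviation depends on how many shares the deviator holds.
\item Second, one bid answers all the leaders. We therefore charge the losses of some leaders to the profit that the follower makes on others.
\end{itemize}
To our knowledge, no efficiency bound was known for this game with private values.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:game} establishes existence. The efficiency bound is proved in Section~\ref{sec:eff} and matched in Section~\ref{sec:tight}. Section~\ref{sec:disc} considers approximate equilibria and tie-breaking, and Section~\ref{sec:concl} lists open questions.

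\section{NFT Repurchase Scheme with Private Values}\label{sec:model}

\subsection{The Repurchase Process}
There are participants $N_0,N_1,\dots,N_k$. Participant $N_i$ holds $m_i\ge1$ shares and values each share at $v_i\in\{1,2,\dots\}$. Put $W=\sum_{i=1}^km_i$ and assume $m_0>W$. The \emph{weight} of leader $N_i$ is $w_i=m_i/W$, and $w(S)=\sum_{i\in S}w_i$. Unless stated otherwise, sums over $i$ run from $1$ to $k$. Bids are nonnegative integers.

\begin{mechanism}[Chen et al.~\cite{absnft}]
In Stage I the leaders simultaneously submit bids $\bp=(p_1,\dots,p_k)$. In Stage II the follower $N_0$ sees $\bp$ and submits a bid $q$. For each leader $N_i$:
\begin{itemize}
\item if $p_i\le q$, then $N_i$ sells $m_i$ shares to $N_0$ at $(q+p_i)/2$ each;
\item if $p_i>q$, then $N_i$ buys $m_i$ shares from $N_0$ at $(q+p_i)/2$ each, and the contract withholds $1/2$ per share from the proceeds.
\end{itemize}
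\end{mechanism}

The words \emph{sell} and \emph{buy} will always refer to the leader. In the trade with a leader $N_i$ who bids $b$, the utilities per share are
\[
u_0(q,b)=\begin{cases}v_0-\frac{q+b}2,&b\le q,\\[2pt] \frac{q+b-1}2-v_0,&b>q,\end{cases}
\qquad
u_i(q,b)=\begin{cases}\frac{q+b}2-v_i,&b\le q,\\[2pt] v_i-\frac{q+b}2,&b>q,\end{cases}
\]
and the amount withheld is $f(q,b)=\frac12\one[b>q]$. Leader $N_i$ maximizes $m_iu_i(q,p_i)$, and the follower maximizes $\sum_im_iu_0(q,p_i)$. Note that
\begin{equation}\label{eq:sum}
u_0(q,b)+u_i(q,b)+f(q,b)=\begin{cases}v_0-v_i,&b\le q,\\ v_i-v_0,&b>q.\end{cases}
\end{equation}

\subsection{Equilibrium and Gains from Trade}
The vector $(v_0,\dots,v_k)$ is drawn from a public prior with finite support. Holdings are public, and each participant observes only his own value. The follower's utility does not involve the leaders' values, so his beliefs play no role.

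\begin{definition}
A \emph{Bayesian Stackelberg equilibrium} gives the follower a best response, possibly random, to every pair $(v_0,\bp)$. It gives each leader, for each of his possible values, a distribution of bids with finite mean that maximizes his conditional expected utility against the other strategies.
\end{definition}

The gains from trade are the expected increase in the total value of all holdings. By~\eqref{eq:sum}, they and their upper limit are
\begin{align*}
\GFT&=\E\sum_im_i\bigl(u_0(q,p_i)+u_i(q,p_i)+f(q,p_i)\bigr),\\
\OPT&=\E\sum_im_i|v_0-v_i|.
\end{align*}
Thus $\OPT$ is the optimum over outcomes in which each $N_i$ trades $m_i$ shares with $N_0$ in one direction or the other. The participants' total expected utility lies between $\GFT-W/2$ and $\GFT$.

\section{Multi-Player Bayesian Stackelberg Game}\label{sec:game}

\subsection{Best Response of the Follower}
Fix $v_0$ and $\bp$. If the follower bids $v_0$, he earns $d(b)/2$ per share against a bid $b$, where
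\[
d(b)=\begin{cases}v_0-b,&b\le v_0,\\ b-1-v_0,&b>v_0.\end{cases}
\]
We compare every other bid $z$ with this one through
\[
\Delta(z,\bp)=2\sum_iw_i\bigl(u_0(z,p_i)-u_0(v_0,p_i)\bigr).
\]
The best responses are the maximizers of $\Delta(\cdot,\bp)$, and $\Delta(v_0,\bp)=0$. Call an integer $z\ne v_0$ a \emph{level}, and define
\[
\begin{array}{lll}
S_z=\{i:p_i\le z\},\quad&T_z=\{i:z<p_i\le v_0\}\quad&\text{if }z<v_0,\\[2pt]
S_z=\{i:p_i>z\},&T_z=\{i:v_0<p_i\le z\}&\text{if }z>v_0.
\end{array}
\]
So $S_z$ consists of the leaders who bid beyond $z$, as seen from $v_0$. The set $T_z$ consists of those whose trade is reversed when the follower moves from $v_0$ to $z$. Each $i$ belongs to $S_z$ for exactly $d(p_i)$ levels $z$.

\begin{lemma}\label{lem:id}
For every level $z$,
\begin{equation}\label{eq:id}
\Delta(z,\bp)=|z-v_0|\,\bigl(2w(S_z)-1\bigr)-\sum_{i\in T_z}w_i\bigl(2d(p_i)+1\bigr).
\end{equation}
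\end{lemma}
\begin{proof}
Substituting into $u_0$ gives, on either side of $v_0$,
\begin{equation}\label{eq:three}
2u_0(z,p_i)-d(p_i)=\begin{cases}|z-v_0|,&i\in S_z,\\ -|z-v_0|-2d(p_i)-1,&i\in T_z,\\ -|z-v_0|,&\text{otherwise.}\end{cases}
\end{equation}
Multiply by $w_i$ and sum. \qed
\end{proof}

\begin{lemma}\label{lem:br}
\begin{enumerate}
\item[(a)] A best response exists. If a level $z$ is a best response, then $w(S_z)\ge\frac12$, and the inequality is strict when $T_z\ne\emptyset$.
\item[(b)] Let one leader $N_i$ change his bid arbitrarily. If $w_i<\frac14$, no level at which $S_z$ was empty becomes a best response. A unique best response remains the unique best response if $w_i$ is below a positive threshold that depends only on $v_0$ and the original weighted distribution of bids.
\end{enumerate}
\end{lemma}
\begin{proof}
All but finitely many levels have $S_z=\emptyset$, and then $\Delta(z,\bp)\le-|z-v_0|$. So a maximizer exists. The maximum is nonnegative, and~\eqref{eq:id} gives the rest of (a).

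For $i\in T_z$ we have $d(p_i)\le|z-v_0|-1$. Hence~\eqref{eq:three} always lies between $-3|z-v_0|$ and $|z-v_0|$, and a change of $p_i$ moves $\Delta(z,\bp)$ by at most $4w_i|z-v_0|$. If $w_i<\frac14$, the value stays negative wherever $S_z$ was empty. Among the finitely many other bids, a strict maximum survives when $w_i$ is small enough. \qed
\end{proof}

By (a), a maximizer over all integers lies between the smallest and the largest of $v_0,p_1,\dots,p_k$. The constraint $q\ge0$ is therefore never binding.

\subsection{Analysis of Bayesian Stackelberg Equilibrium}
Let $\lo$ and $\hi$ be the smallest and largest possible values of $v_0$. Put $\delta=\hi-\lo$ and $B=\{\lo,\dots,\hi+1\}$. If all leaders bid in $B$, then every best response lies in $[\lo,\hi]$ by Lemma~\ref{lem:br}(a).

\begin{lemma}\label{lem:range}
Suppose the follower always takes his smallest best response, and all leaders other than $N_i$ bid in $B$. Then $N_i$ prefers $\lo$ to every lower bid, and $\hi+1$ to every higher bid.
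\end{lemma}
\begin{proof}
Let $q$ and $q'$ be the responses when $N_i$ bids $\lo$ and $b<\lo$. By Lemma~\ref{lem:br}(a) he sells in both cases. On bids $z\ge\lo$, the follower's two objectives differ by a constant. Hence $q'=q$ or $q'<\lo\le q$, and the bid $b$ fetches a lower price.

Now let $q$ and $q'$ be the responses to $\hi+1$ and $b>\hi+1$. He buys in both cases, and the two objectives differ by a constant on $z\le\hi$. Hence $q'=q$ or $q'>\hi\ge q$, and the bid $b$ costs more. \qed
\end{proof}

Put $\psi_i=\max\{v_0-v_i,\ v_i-v_0-\frac12\}$, so that $u_0(q,b)+u_i(q,b)\le\psi_i$ by~\eqref{eq:sum}. The next lemma adapts the surplus argument of~\cite[Lemma 8]{absnft}.

\begin{lemma}\label{lem:coal}
If all leaders outside a set $C$ bid in $B$ and $q$ is a best response, then $\sum_{i\in C}m_iu_i(q,p_i)\le\sum_{i\in C}m_i(\psi_i+\delta)$.
\end{lemma}
\begin{proof}
Let $\hat q$ be the point of $[\lo,\hi]$ nearest to $q$. For $b\in B$, the function $u_0(\cdot,b)$ is increasing on the integers $z\le\lo$ and decreasing on the integers $z\ge\hi$. So the follower's utility from each outsider is no larger at $q$ than at $\hat q$. As $q$ is optimal,
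\[
\sum_{i\in C}m_iu_0(q,p_i)\ge\sum_{i\in C}m_iu_0(\hat q,p_i)\ge-\delta\sum_{i\in C}m_i.
\]
The last step uses $u_0(z,b)\ge-|z-v_0|$, which holds for every $b$. Finally, $u_i\le\psi_i-u_0$. \qed
\end{proof}

\begin{theorem}\label{thm:exist}
For any holdings and any finitely supported prior, there is a Bayesian Stackelberg equilibrium in which all leaders bid in $B$. In it, no coalition $C$ of leaders can raise its total expected utility by more than $2\delta\sum_{i\in C}m_i$, even if it learns all values. If $\delta=0$, then $q=v_0$, and $p_i$ equals $v_0$ when $v_i\le v_0$ and $v_0+1$ otherwise.
\end{theorem}
\begin{proof}
Let the follower take his smallest best response, and restrict the leaders to $B$. Treat each possible value of each leader as a separate player. Every finite game has a mixed Nash equilibrium~\cite{nash}, so this one does. By Lemma~\ref{lem:range}, it remains an equilibrium when all bids are allowed.

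By bidding $\lo$ or $\hi+1$, leader $N_i$ secures at least $\max\{\lo-v_i,\ v_i-\hi-\frac12\}\ge\psi_i-\delta$ per share. His equilibrium utility is thus at least $m_i(\E\psi_i-\delta)$, and Lemma~\ref{lem:coal} gives the claim about coalitions. If $\delta=0$, the follower bids $v_0$, and the two bids in $B$ earn $v_0-v_i$ and $v_i-v_0-\frac12$ per share. \qed
\end{proof}

\section{Efficiency of Bayesian Stackelberg Equilibria}\label{sec:eff}
From now on,
\[
\rho=\frac{1-e^{-4}}4,\qquad\text{so that}\qquad\frac3{16}<\rho<\frac14 .
\]
We test an equilibrium against two deviations. Bidding one's value suits a small leader, who has little effect on the response. A large leader needs a randomized bid, because the follower can move close to his bid and take the surplus.

Until Theorem~\ref{thm:main}, fix all values, a bid profile $\bp$, and a deterministic choice of best response to every profile. Let $q$ be the response to $\bp$. Let $q_i(b)$ be the response when $N_i$ alone changes his bid to $b$, so that $q_i(p_i)=q$. The sets $S_z$ refer to $\bp$. Write
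\[
d_i=d(p_i),\qquad f_i=f(q,p_i),\qquad D=\sum_iw_id_i,\qquad\Delta=\Delta(q,\bp)\ge0 .
\]
Then
\begin{equation}\label{eq:budget}
D=\sum_{z\ne v_0}w(S_z),\qquad\sum_iw_iu_0(q,p_i)=\frac{D+\Delta}2 .
\end{equation}

\subsection{Reaction of the Follower to a Deviation}
Call a level $z$ \emph{heavy} if $w(S_z)>\frac12$. Let $g_i$ be the number of heavy levels with $i\notin S_z$. If $w_i<\frac14$, let $\ell_i$ be the number of levels with
\[
i\notin S_z\quad\text{and}\quad\tfrac12-w_i\le w(S_z)\le\tfrac12 .
\]
If $w_i\ge\frac14$, put $\ell_i=0$. All these numbers are finite. Finally, let $\lambda_i=\min\{1,4w_i\}$.

\begin{lemma}\label{lem:count}
We have $\sum_iw_i\bigl(g_i+(1-\lambda_i)\ell_i\bigr)\le D$ and $w(\{i:g_i>0\})<\frac12$.
\end{lemma}
\begin{proof}
By~\eqref{eq:budget}, it suffices to show that a level with $w(S_z)=x$ contributes at most $x$ to the sum. A heavy level contributes $1-x<x$. At any other level, the leaders who count it in $\ell_i$ have total weight at most $1-x$, and each has $1-\lambda_i=1-4w_i\le4x-1$. If there are such leaders, the contribution is at most
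\[
(1-x)(4x-1)=x-(2x-1)^2\le x .
\]

The sets $S_z$ of any two heavy levels intersect. So all heavy levels lie on one side of $v_0$, and their sets are nested. If there is a heavy level, the smallest of these sets has weight above $\frac12$ and its members have $g_i=0$. If there is none, all $g_i$ vanish. \qed
\end{proof}

The next lemma shows that the follower reverses a deviator's trade only if he already had a matching amount of extra profit at $\bp$.

\begin{lemma}\label{lem:rev}
Let $z=q_i(b)$. Suppose that $z<b\le\min\{p_i,v_0\}$ or that $\max\{p_i,v_0+1\}\le b\le z$. Then
\[
g_i\ge1\qquad\text{and}\qquad w_i\bigl(|p_i-b|+d(b)-d_i\bigr)\le\Delta .
\]
\end{lemma}
\begin{proof}
Let $\bp'$ be the profile after the change. The bids $b$ and $p_i$ trade in the same direction against $z$. So $S_z$ is the same for $\bp$ and $\bp'$, and it omits $i$. In $\bp'$ we have $i\in T_z$, so $z$ is heavy by Lemma~\ref{lem:br}(a). Hence $g_i\ge1$.

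In both cases $2u_0(z,p_i)-2u_0(z,b)=|p_i-b|$. Therefore
\[
\Delta\ge\Delta(z,\bp)=\Delta(z,\bp')+w_i\bigl(|p_i-b|+d(b)-d_i\bigr),
\]
and $\Delta(z,\bp')\ge0$ because $z$ is a best response to $\bp'$. \qed
\end{proof}

\subsection{Two Deviations of a Leader}

\noindent(1) {\bf The truthful bid.} Let $u_i^{\rm tr}=u_i(q_i(v_i),v_i)$.

\begin{lemma}\label{lem:truth}
If $w_i<\frac14$, then $\rho|v_0-v_i|-u_i^{\rm tr}\le\rho\,(d_i+g_i+\ell_i)$.
\end{lemma}
\begin{proof}
Let $q'=q_i(v_i)$. Then $u_i^{\rm tr}=\frac12|q'-v_i|\ge\rho|q'-v_i|$, so the left side is at most $\rho|q'-v_0|$. Consider the $|q'-v_0|$ levels $z$ between $v_0$ and $q'$, including $q'$. Lemma~\ref{lem:br}(a), applied after the deviation, gives $w(S_z\cup\{i\})\ge\frac12$ for each of them. So each is counted by $d_i$, $g_i$ or $\ell_i$. \qed
\end{proof}

\noindent(2) {\bf The lottery.} For real $R>0$ and positive $r\in\{R,R-1,R-2,\dots\}$, let
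\[
\pi_R(r)=\frac{\text{length of }(r-1,r]\cap[e^{-4}R,\,R]}{4r}.
\]
The intervals $(r-1,r]$ are disjoint and cover $(0,R]$, so
\begin{equation}\label{eq:lot}
\sum_r\pi_R(r)\le\int_{e^{-4}R}^R\frac{dy}{4y}=1,\qquad\sum_rr\,\pi_R(r)=\rho R,\qquad r\,\pi_R(r)\le\frac14 .
\end{equation}
The lottery of $N_i$ is the following random bid.
\begin{itemize}
\item If $p_i>v_i$, take $R=p_i-v_i$ and bid $v_i+r$ with probability $\pi_R(r)$.
\item If $p_i<v_i$, take $R=v_i-p_i-\frac34$ and bid $v_i+\frac14-r$ with probability $\pi_R(r)$.
\item With the remaining probability, and always when $p_i=v_i$, bid $v_i$.
\end{itemize}
Every outcome is an integer between $v_i$ and $p_i$. Let $u_i^{\rm lot}$ be the mean of $u_i(q_i(b),b)$ when $b$ is drawn from this lottery.

\begin{lemma}\label{lem:lottery}
For every leader,
\[
\rho|v_0-v_i|-u_i^{\rm lot}-f_i\le\Bigl(\frac12-\rho\Bigr)d_i+\one[g_i>0]\Bigl(\rho+\frac{\Delta}{4w_i}\Bigr).
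\]
\end{lemma}
Appendix A derives this from~\eqref{eq:lot} and Lemma~\ref{lem:rev}. Mixing the two deviations gives the main theorem.

\begin{theorem}\label{thm:main}
For any number of leaders, any holdings and any finitely supported prior, every Bayesian Stackelberg equilibrium satisfies
\[
\GFT\ge\frac{1-e^{-4}}4\,\OPT .
\]
\end{theorem}
\begin{proof}
Let $N_i$ use the lottery with probability $\lambda_i$ and bid truthfully otherwise. This earns $\tilde u_i=\lambda_iu_i^{\rm lot}+(1-\lambda_i)u_i^{\rm tr}$ per share. We have $f_i\ge0$, $\rho\le\frac12-\rho$ and $\lambda_i\le4w_i$, and $\lambda_i=1$ when $w_i\ge\frac14$. Lemmas~\ref{lem:truth} and~\ref{lem:lottery} therefore give
\[
\rho|v_0-v_i|-\tilde u_i-f_i\le\Bigl(\frac12-\rho\Bigr)d_i+\rho\bigl(g_i+(1-\lambda_i)\ell_i\bigr)+\one[g_i>0]\,\Delta .
\]
Multiply by $w_i$ and sum. By Lemma~\ref{lem:count}, the right side totals at most $(\frac12-\rho)D+\rho D+\frac12\Delta=\frac12(D+\Delta)$. Using~\eqref{eq:budget} and multiplying by $W$, we obtain
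\begin{equation}\label{eq:point}
\rho\sum_im_i|v_0-v_i|\le\sum_im_i\bigl(u_0(q,p_i)+\tilde u_i+f_i\bigr).
\end{equation}

Now take an equilibrium. If the follower randomizes, draw his responses to all pairs $(v_0,\bp)$ in advance, independently of the values and bids. Then~\eqref{eq:point} holds for every realization. The deviation of $N_i$ depends only on $w_i$, $v_i$ and the bid $p_i$ drawn from his own strategy. It is thus a strategy available to him, and $\E\tilde u_i\le\E u_i(q,p_i)$. Taking expectations in~\eqref{eq:point} gives $\rho\,\OPT\le\GFT$. \qed
\end{proof}

\section{Tightness of the Efficiency Bound}\label{sec:tight}
In this section and in Section~\ref{sec:ties}, we allow the value $0$ and all integer bids. Adding $1$ to every value and bid, and then forbidding negative bids, turns our examples into equilibria of the original model with the same $\GFT$ and $\OPT$.

\subsection{The Instance}
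Fix rationals $0<a=y_0<y_1<\dots<y_K=1$. Let $Y$ take these values with
\[
\Pr[Y\ge y_l]=\frac12\Bigl(1+\frac a{y_l}\Bigr),\qquad\text{and put}\quad\mu=\E[1-Y]\in(0,\tfrac12).
\]
Fix a rational $\varepsilon\in(0,\mu/12)$ and put $\kappa=\mu/12-\varepsilon$. Next choose a large integer $H$ such that all $Hy_l$ are integers. Last, choose an integer $n$ that is large in terms of all the previous parameters.

The \emph{large leader} $N_1$ holds $n$ shares and always has value $0$. There are $n$ \emph{small leaders} with one share each, and $m_0=2n+1$. Thus $w_1=\frac12$. Define
\[
h_0=1,\qquad h_j=\frac{4j-3}{4j-1}\,h_{j-1}\quad(j\ge1).
\]
Since $\sum_j\frac2{4j-1}$ diverges, $h_j\to0$. Divide the small leaders into fixed classes $1,\dots,H$ so that, for $j<H$, a fraction $h_j$ of them lies in classes above $j$. We take $n$ such that the class sizes, and $\varepsilon$ times the class sizes, are integers.

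The remaining values are generated by drawing $Y$.
\begin{itemize}
\item \emph{Top states}, $Y=1$. Here $v_0=H-1$ with total probability $\kappa$, and $v_0=H$ with total probability $\frac{1+a}2-\kappa$. Every small leader has value $v_0+1$.
\item \emph{Soft states}. Given $Y=y_l<1$, the state is soft with probability $\frac13$. Then $v_0=Hy_l$, and every small leader has value $H+2+l$.
\item \emph{Hard states}. Given $Y=y_l<1$, the state is hard with probability $\frac23$. Then $v_0=Hy_l$. In each class, a uniformly random subset of relative size $\varepsilon$ has value $H$, and the rest have value $H+2+l$.
\end{itemize}
Consider the following strategies.
\begin{itemize}
\item The large leader bids $H$.
\item A small leader with value $H$ or $H+1$ bids his value. With value $H+2+l$, a member of class $j$ bids $\min\{Hy_l+j,\,H\}$.
\item The follower takes his smallest best response if $p_1\le v_0$, or if $\bp$ is the profile prescribed in the soft state with his value. Otherwise he takes his largest best response.
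\end{itemize}
In every state, all small leaders bid above $v_0$.

\subsection{Analysis of the Instance}

\begin{lemma}\label{lem:states}
Let $\bp$ be the prescribed profile. In a top state, all sets $S_z$ are empty. In a soft or hard state, $S_z$ is empty outside $[v_0,H-1]$, and on this interval
\[
\Delta(z,\bp)=0\quad\text{(soft)},\qquad\Delta(z,\bp)=\varepsilon(z-v_0)\quad\text{(hard)}.
\]
So the follower bids $v_0$ in top and soft states, and $H-1$ in hard states.
\end{lemma}
\begin{proof}
In top states all bids are $v_0$ or $v_0+1$. In the other states they lie in $[v_0+1,H]$. This gives the claims about $S_z$. In a soft state, for $0\le j\le H-1-v_0$, Lemma~\ref{lem:id} gives
\[
\Delta(v_0+j,\bp)=jh_j-\frac12\sum_{t=1}^j(h_{t-1}-h_t)(2t-1).
\]
The increment from $j-1$ to $j$ is $\frac12\bigl((4j-1)h_j-(4j-3)h_{j-1}\bigr)=0$.

The function $\Delta(z,\cdot)$ is linear in the weighted distribution of bids. The hard distribution is $1-\varepsilon$ times the soft one plus $\varepsilon$ times a point mass at $H$. For that point mass, the function equals $z-v_0$ on $[v_0,H-1]$. \qed
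\end{proof}

\begin{lemma}\label{lem:eq}
If $H$, and then $n$, are large enough, these strategies form a Bayesian Stackelberg equilibrium.
\end{lemma}
The leaders' incentives are checked in Appendix B.

\begin{theorem}\label{thm:tight}
For every $\eta>0$ there is an instance with a finitely supported correlated prior, and a pure Bayesian Stackelberg equilibrium of it, such that $\GFT<(\rho+\eta)\OPT$. Hence the infimum of $\GFT/\OPT$ over all instances with $\OPT>0$ and all their equilibria is $(1-e^{-4})/4$.
\end{theorem}
\begin{proof}
Take the equilibrium of Lemma~\ref{lem:eq}, and let $H\to\infty$ with $Y$ and $\varepsilon$ fixed. Small leaders have values in $[H,H+K+1]$. So
\[
\OPT=n\,\E v_0+n\bigl(\E[H-v_0]+O(1)\bigr)=nH(1+o(1)).
\]
The large leader sells when $v_0=H$ and buys otherwise. Since $\E\bigl[Y\one[Y<1]\bigr]=\frac{1-a}2-\mu$, his trade contributes
\[
nH\Bigl(\frac{1+a}2-2\kappa-\frac{1-a}2+\mu+o(1)\Bigr)=nH\bigl(a+\mu-2\kappa+o(1)\bigr)
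\]
to $\GFT$. The small leaders contribute $O(n)$ in top states. In soft states they all buy. In hard states a fraction $\varepsilon+(1-\varepsilon)h_{H-1-v_0}=\varepsilon+o(1)$ buys and the rest sell. Their total contribution is thus $nH\mu\bigl(\frac13+\frac23(2\varepsilon-1)+o(1)\bigr)$. Substituting for $\kappa$,
\[
\frac{\GFT}{\OPT}\longrightarrow a+\frac\mu2+2\varepsilon+\frac43\varepsilon\mu .
\]
Let $\varepsilon\to0$, and then refine the grid $y_0,\dots,y_K$. We have
\[
\mu=\sum_{l=1}^K\frac{y_l-y_{l-1}}2\Bigl(1-\frac a{y_l}\Bigr)\longrightarrow\frac12\int_a^1\Bigl(1-\frac ay\Bigr)dy=\frac{1-a+a\ln a}2 .
\]
So the ratio comes arbitrarily close to $(1+3a+a\ln a)/4$, which tends to $\rho$ as $a\to e^{-4}$. Theorem~\ref{thm:main} supplies the opposite inequality for the infimum. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Approximate and Correlated Play}
The guarantee does not require the leaders to find an exact equilibrium. Fix a best-response strategy of the follower and any joint distribution of values and leaders' bids with finite means. Let $\varepsilon_i$ be the supremum of the expected utility that $N_i$ can gain by replacing $p_i$ with a randomized function of $(v_i,p_i)$. Then $m_i\E\tilde u_i\le m_i\E u_i(q,p_i)+\varepsilon_i$, and~\eqref{eq:point} yields the following.

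\begin{corollary}
For every such distribution, $\GFT\ge\rho\,\OPT-\sum_i\varepsilon_i$.
\end{corollary}

In particular, the bound persists in equilibria where the leaders receive additional signals or recommendations before they bid.

\subsection{The Role of Tie-Breaking}\label{sec:ties}
Theorem~\ref{thm:tight} uses the follower's indifference in soft states. Prescribing a tie-breaking rule cannot raise the guarantee above $\frac13$, even when $v_0$ is public.

\begin{proposition}\label{prop:third}
There are instances with constant $v_0$, equal minority holdings and correlated leaders' values that have equilibria with $\GFT/\OPT$ arbitrarily close to $\frac13$. In these equilibria the follower's best response is unique, both on the equilibrium path and after every unilateral deviation.
\end{proposition}
\begin{proof}
Fix a rational $\varepsilon\in(0,\frac12)$ and an integer $H>1/\varepsilon$. Let $v_0=H$, and take $k$ large with $(\frac12+\varepsilon)k$ an integer. With probability $\alpha=2/(3-2\varepsilon)$, a uniformly random set of $(\frac12+\varepsilon)k$ leaders has value $0$ and the rest have value $1$. Otherwise all leaders have value $1$. Leaders with value $0$ bid $0$, and leaders with value $1$ bid $H$.

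In the first event, $\Delta(z,\bp)=2\varepsilon(H-z)-(\frac12-\varepsilon)$ for $0\le z<H$, so the unique best response is $0$. In the second event it is $H$. By Lemma~\ref{lem:br}(b), no single leader changes these responses when $k$ is large.

A leader with value $0$ knows that $q=0$, and his bid is optimal. A leader with value $1$ finds the two events equally likely, because $\alpha(\frac12-\varepsilon)=1-\alpha$. Every bid in $[1,H]$ earns him $H/4$ per share, and every other bid earns less. So this is an equilibrium. As $H\to\infty$, the ratio $\GFT/\OPT$ tends to $2\varepsilon\alpha+1-\alpha$, which tends to $\frac13$ as $\varepsilon\to0$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}
For finitely supported priors, the one-round multi-player repurchase game always has a Bayesian Stackelberg equilibrium. Over all such priors, holdings and equilibria, the worst-case ratio of the gains from trade to their complete-information level is exactly $(1-e^{-4})/4$.

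Several questions remain open. The best constant for independent values may be larger. For a fixed tie-breaking rule, such as the smallest best response, Theorem~\ref{thm:main} and Proposition~\ref{prop:third} place the constant between $(1-e^{-4})/4$ and $\frac13$. We have also not addressed the complexity of computing an equilibrium, or repeated repurchase with private values.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:lottery}}
\begin{proof}
We drop the index $i$, and write $q(b)$ for $q_i(b)$. Put
\[
t=|p-v|,\qquad X=\rho|v_0-v|-u^{\rm lot}-f .
\]
A bid $b$ earns at least $b-v$ if it sells, and at least $v-b+\frac12$ if it buys. In particular, the bid $v$ never loses money. Since $\rho<\frac12-\rho$, the bound $X\le\rho d$ always suffices.

We use Lemma~\ref{lem:rev} in two forms. Suppose a bid $b$ with $|p-b|=s$ satisfies its hypothesis. Then $g\ge1$, and
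\begin{align}
\frac s2&\le\frac\Delta{4w}&&\text{if }d(b)=d+s,\label{eq:same}\\
\frac s2&\le\frac d2+\frac14+\frac\Delta{4w}&&\text{if }d(b)=s-d-1.\label{eq:opp}
\end{align}

\noindent{\bf Case 1: $p>v$.} Here $R=t$. Say that a bid $b$ with $v<b<p$ \emph{fails} if it buys, that is, if $q(b)<b$. Let $s$ be the largest value of $p-b$ over failing bids, or $0$ if none fails. At most $s$ bids fail.

The bid $v+r$ earns at least $r$ if it sells and at least $-r$ if it buys. By~\eqref{eq:lot}, the lottery would earn at least $\rho t$ if all these bids sold. Each one that buys lowers this bound by $2r\pi_R(r)\le\frac12$. If the bid $p$ itself buys, then $f=\frac12$ makes up for its loss. This gives the first inequality in
\begin{equation}\label{eq:c1}
u^{\rm lot}+f\ge\rho t-\frac s2,\qquad u^{\rm lot}+f\ge-\rho t+2\rho .
\end{equation}
For the second, the bid $p$ together with $f$ contributes at least $t\pi_R(t)$, and the other bids contribute at least $-(\rho t-t\pi_R(t))$. Moreover, $t\pi_R(t)=\min\{\frac14,\rho t\}\ge\rho$.
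\begin{itemize}
\item If $v_0\le v$, then $|v_0-v|=d+1-t$. The second inequality of~\eqref{eq:c1} gives $X\le\rho d$.
\item If $v<v_0<p$, then $|v_0-v|=t-1-d$, so $X\le\frac s2-\rho d-\rho$. This suffices when $s\le d$. When $s>d$, the failing bid $b=p-s$ satisfies $q(b)<b\le v_0$ and $d(b)=s-d-1$. So $g\ge1$, and~\eqref{eq:opp} gives $X\le(\frac12-\rho)d+(\frac14-\rho)+\frac\Delta{4w}$. Finally, $\frac14-\rho\le\rho$.
\item If $v_0\ge p$, then $|v_0-v|=t+d$, so $X\le\rho d+\frac s2$. This suffices when $s=0$. When $s>0$, the failing bid $b=p-s$ has $d(b)=d+s$. So $g\ge1$ and~\eqref{eq:same} applies.
\end{itemize}

\noindent{\bf Case 2: $p\le v$.} Say that a bid $b$ with $p<b\le v$ \emph{fails} if it sells, that is, if $q(b)\ge b$. Let $s$ be the largest value of $b-p$ over failing bids, or $0$ if none fails. Again at most $s$ bids fail. We claim that
\begin{equation}\label{eq:c2}
u^{\rm lot}\ge-\rho t,\qquad u^{\rm lot}\ge\rho t-\frac s2+\frac1{16}\one[t\ge1].
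\end{equation}
This is clear for $t=0$. For $t\ge1$ we have $R=t-\frac34$. The bid $v+\frac14-r$ earns at least $\frac14+r$ if it buys and at least $\frac14-r$ if it sells. So $u^{\rm lot}\ge-\rho R=-\rho t+\frac34\rho$, which gives the first inequality. If the bid $v$ fails, then $s=t$, and the same bound gives the second inequality, because $2\rho\le\frac12$ and $\frac34\rho\ge\frac1{16}$. If $v$ does not fail, the remaining probability placed on $v$ earns at least $\frac12$. Then~\eqref{eq:lot} gives
\[
u^{\rm lot}\ge\frac14+\rho R-\frac s2\ge\rho t-\frac s2+\frac1{16}.
\]
This proves~\eqref{eq:c2}.
\begin{itemize}
\item If $v_0\ge v$, then $|v_0-v|=d-t$. The first inequality of~\eqref{eq:c2} gives $X\le\rho d$.
\item If $p\le v_0<v$, then $t\ge1$ and $|v_0-v|=t-d$, so $X\le\frac s2-\rho d-\frac1{16}$. This suffices when $s\le d$. When $s>d$, the failing bid $b=p+s$ satisfies $v_0<b\le q(b)$ and $d(b)=s-d-1$. So $g\ge1$, and~\eqref{eq:opp} gives $X\le(\frac12-\rho)d+\frac3{16}+\frac\Delta{4w}$. Finally, $\frac3{16}\le\rho$.
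\item If $v_0<p$, then $|v_0-v|=t+d+1$, so $X\le\rho d+\rho+\frac s2-f$. When $s>0$, the failing bid $b=p+s$ has $d(b)=d+s$, so $g\ge1$ and~\eqref{eq:same} applies. When $s=0$ and $p$ sells, Lemma~\ref{lem:rev} with $b=p$ gives $g\ge1$, which suffices. When $s=0$ and $p$ buys, $f=\frac12\ge\rho$ gives $X\le\rho d$. \qed
\end{itemize}
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:eq}}
\begin{proof}
The follower plays a best response by definition. All utilities below are per share.

\medskip\noindent(1) {\bf The large leader.} With the bid $H$, he sells at price $H$ when $v_0=H$. He buys at $H-\frac H2(1-Y)$ in soft states, and at $H-\frac12$ in all other states. His expected utility is therefore at least
\[
H\Bigl(\frac{1+a}2-\kappa\Bigr)-H\Bigl(\frac{1-a}2+\kappa\Bigr)+\frac{H\mu}6=H(a+2\varepsilon).
\]
Suppose he bids $b\ne H$, and let $\bp'$ be the resulting profile. Recall that all small leaders bid above $v_0$.
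\begin{itemize}
\item Let $b\le v_0$. No set $S_z$ has weight above $\frac12$, so $\Delta(\cdot,\bp')\le0$. By~\eqref{eq:id}, it vanishes at $z=b$ and is negative for $z<b$. The follower bids $b$, and the leader earns $b$.
\item Let $v_0<b<H$, so the state is soft or hard. For $z<b$, the value $\Delta(z,\bp')$ is the same as before the deviation. For $z\ge b$ it is negative, since $w(S_z)\le\frac12$ and $1\in T_z$. By Lemma~\ref{lem:states}, the largest best response is $b-1$. The leader earns $\frac12-b$.
\item Let $b>H$. No bid exceeds $b$ and all bids exceed $v_0$. By Lemma~\ref{lem:br}(a), the response lies in $[v_0,b-1]$. The leader buys and has negative utility.
\end{itemize}
So a bid $b<H$ earns at most $b\,(2\Pr[HY\ge b]-1)+\frac12$ in expectation. The first term equals $b$ if $b\le aH$, and it equals $ba/y_l$ if $Hy_{l-1}<b\le Hy_l$. In either case it is at most $aH$. No deviation is profitable once $H\ge1/(4\varepsilon)$.

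\medskip\noindent(2) {\bf Responses to a small leader's deviation.} By Lemma~\ref{lem:states}, the best response is unique in top and hard states. Only finitely many weighted distributions of bids occur, and they do not depend on $n$. By Lemma~\ref{lem:br}(b), for large $n$ no small leader can change the response in these states. In soft states the response stays in $[v_0,H-1]$.

Suppose that in a soft state a small leader changes his bid from $p$ to $b\ne p$, with $b>v_0$. The follower was indifferent on $[v_0,H-1]$, so he now takes the largest maximizer of $u_0(z,b)-u_0(z,p)$ on this interval. As $z$ rises by one within $[v_0,b-1]$, the term $u_0(z,b)$ rises by $\frac12$. The term $u_0(z,p)$ rises by at most $\frac12$, because $p>v_0$. So the difference is nondecreasing there, and
\begin{equation}\label{eq:soft}
\text{the response is at least }\min\{b,H\}-1 .
\end{equation}

\noindent(3) {\bf A small leader with value $v\in\{H,H+1\}$.} Such a value occurs only in top and hard states, and the response is then $v-1$ whatever he bids. The bid $v$ earns $\frac12$, and every other bid earns at most $0$.

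\medskip\noindent(4) {\bf A small leader with value $v=H+2+l$.} He knows that $v_0=Hy_l$. His posterior odds of a soft state against a hard state are $1:2(1-\varepsilon)$. So he maximizes the \emph{score} of his bid, defined as its utility in the soft state plus $2(1-\varepsilon)$ times its utility in a hard state. Put
\begin{align*}
\phi(b)&=\Bigl(v-b+\frac12\Bigr)+2(1-\varepsilon)\Bigl(\frac{b+H-1}2-v\Bigr)\\
&=\varepsilon(H-b)-(1-2\varepsilon)\Bigl(v-H+\frac12\Bigr).
\end{align*}
We have $v-H\le K+1$ and $H-v_0\ge H(1-y_{K-1})$. So $\phi(v_0+1)\ge3(K+2)$ when $H$ is large.

His prescribed bid $p$ scores at least $\phi(v_0+1)$. Indeed, if $p<H$, its score is
\[
\phi(p)+\frac{p-1-v_0}2=\phi(v_0+1)+\Bigl(\frac12-\varepsilon\Bigr)(p-1-v_0).
\]
If $p=H$, its score is at least $\frac12(H-v_0)\ge\phi(v_0+1)$. Now consider a bid $b\ne p$.
\begin{itemize}
\item If $b\le v_0$, he sells below his value in both states, and the score is negative.
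\item If $v_0<b<H$, then by~\eqref{eq:soft} in the soft state he either buys at $b-\frac12$ or sells below his value. In a hard state he sells at $\frac12(b+H-1)$. The score is at most $\phi(b)\le\phi(v_0+1)$.
\item If $b\ge H$, the response is $H-1$ in both states by step (2). The score is at most $3(v-H+\frac12)\le3(K+2)$.
\end{itemize}
No deviation is profitable. \qed
\end{proof}

\end{document}
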